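# Quantum and private capacities of quantum channels at low energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading behavior of the energy-constrained quantum and private capacities of an arbitrary memoryless quantum channel as the energy $\nu$ per channel use tends to zero. We assume that the energy observable is a Gibbs observable with a unique zero-energy state. We show that both capacities equal $(\lambda+o(1))\,\nu\ln(1/\nu)$, where $\lambda$ solves a single-letter eigenvalue problem. Under a regularity condition, which holds for all finite-dimensional channels and for bosonic Gaussian channels with a photon-number constraint, the remainder is $O(\nu)$. For such channels we obtain a necessary and sufficient condition for the capacities per unit energy to be finite. The remainder cannot be improved, because the term of order $\nu$ can encode the unconstrained capacities of any finite-dimensional channel. We then prove that the two-way assisted quantum and secret-key capacities of every channel both equal $(\lambda_2+o(1))\,\nu\ln(1/\nu)$, with a second single-letter coefficient. We finally evaluate both coefficients for bosonic fading and loss-dephasing channels.

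## I. Introduction

A transmitter that is short of energy, but not of time or bandwidth, should spread its energy over many channel uses. What it can achieve is then governed by the capacity near zero energy [1]. Wilde and Qi [2] developed a general theory of quantum and private communication under a constraint on the mean of an energy observable $G$. They obtained a single-letter formula for degradable channels. For general channels, they obtained a regularized formula for the quantum capacity and a regularized upper bound on the private capacity.

Regularization is a serious obstacle. Arbitrarily many channel uses may be needed just to detect that the quantum capacity is positive [3]. The private capacity can be positive when the quantum capacity vanishes [4], and two channels of zero quantum capacity can have positive capacity together [5].

We ask whether these effects survive when energy is scarce. A degradable example suggests the form of the answer. With $g(x)\equiv(x+1)\ln(x+1)-x\ln x$, both capacities of a pure-loss channel of transmissivity $\eta\geq1/2$ at mean photon number $\nu$ equal [2]

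$$
g(\eta\nu)-g((1-\eta)\nu)=(2\eta-1)\,\nu\ln(1/\nu)+O(\nu).
$$

The coefficient is the probability that a photon reaches the receiver, minus the probability that it reaches the environment.

We prove that a formula of this kind holds for every channel, provided that $G$ is a Gibbs observable with a unique zero-energy state, which we call the vacuum. Say that the receiver *clicks* if its system is found outside the support of the state that it receives for vacuum input, and likewise for the environment. Then the quantum and private capacities both have the coefficient

$$
\lambda=\max\left\{0,\ \sup_\psi\frac{\Pr\{\text{receiver clicks}\}-\Pr\{\text{environment clicks}\}}{\langle\psi|G|\psi\rangle}\right\},
$$

where $\psi$ ranges over inputs to a single channel use that are orthogonal to the vacuum. With free two-way classical communication, the coefficient becomes

$$
\lambda_2=\sup_\psi\frac{\Pr\{\text{receiver clicks and environment does not}\}}{\langle\psi|G|\psi\rangle}.
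$$

The closest earlier work concerns the lower bound. Siddhu [6] showed that logarithmic singularities of the entropy can force the coherent information to be positive. Singh and Datta [7] turned this into a general test for finite-dimensional channels, based on the difference of click probabilities above. Our achievability argument for $\lambda$ is theirs. Our main contribution is the matching converse, for codes of arbitrary length and for private as well as quantum communication.

To our knowledge, matching low-energy bounds were previously available only for special classes of channels. Ding, Pavlichin, and Wilde [8] introduced the quantum and private capacities per unit cost and evaluated them for degradable Gaussian channels. Zhuang [9] recently bounded the rates per photon of the thermal-loss channel at weak noise (see also [10]). Recent results on energy-constrained two-way capacities treat pure loss and quantum-limited amplification [11, 12] and bosonic dephasing [13]. Single-letter results in a different limit, that of low noise, appear in [14, 15].

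The difficulty in the converse is the order of limits. At fixed block length, the expansion in $\nu$ is a perturbative calculation. The capacity takes the block length to infinity first, so that a block contains unboundedly many entangled excitations. Standard continuity bounds do not suffice, since their errors are at least of order $\nu\ln(1/\nu)$.

Our contributions are as follows:

- Section III defines $\lambda$ and $\lambda_2$ and introduces the regularity condition.
- Section IV expands the entropy difference between receiver and environment in the presence of arbitrary finite-dimensional quantum side information. The error does not depend on the dimension of the side information (Proposition 2).
- Section V combines this expansion with Kim's operator form of strong subadditivity [16] to prove the converse.
- Section VI establishes the formula for the unassisted capacities (Theorem 1), characterizes the regular channels with finite capacity per unit energy (Corollary 1), and shows that the remainder is optimal.
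- Section VII establishes the formula for the two-way assisted capacities (Theorem 2).
- Section VIII applies the results to bosonic channels.

We conclude in Section IX.

## II. Quantum information preliminaries

### A. Channels and energy observables

Hilbert spaces are separable, and information is measured in nats. We write $\ln_+x\equiv\max\{0,\ln x\}$ and omit identity factors. A channel $\mathcal N$ has an isometric extension $U:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ and a complementary channel $\hat{\mathcal N}$. Its coherent information is $I_c(\rho,\mathcal N)\equiv H(\mathcal N(\rho))-H(\hat{\mathcal N}(\rho))$.

**Throughout the paper, $G\geq0$ is a Gibbs observable whose kernel is spanned by one unit vector $|0\rangle$, and $\dim\mathcal H_A\geq2$.** The Gibbs condition means that $\operatorname{Tr}\{e^{-\beta G}\}<\infty$ for all $\beta>0$. Let $\gamma>0$ be the smallest nonzero eigenvalue of $G$, and set

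$$
z\equiv\operatorname{Tr}\{e^{-G}\},\qquad\theta\equiv e^{-G}/z .
$$

The operator $G^{-1/2}$ on $|0\rangle^\perp$ is compact. An *excited vector* is a unit vector of finite energy orthogonal to $|0\rangle$.

### B. Energy-constrained capacities

Let $Q(\mathcal N,G,\nu)$ and $P(\mathcal N,G,\nu)$ be the quantum and private capacities of [2], in which every encoded state on $n$ uses has total mean energy at most $n\nu$. Let $Q_2(\mathcal N,G,\nu)$ and $P_2(\mathcal N,G,\nu)$ be the quantum and secret-key capacities of [17], which allow local operations and classical communication between channel uses. There the mean energies of the $n$ inputs sum to at most $n\nu$.

We have $Q\leq P$ and $Q_2\leq P_2$. None of the four capacities increases when the output is post-processed. The *finite output-entropy condition* requires $H(\mathcal N(\rho))$ to be bounded on $\{\rho:\operatorname{Tr}\{G\rho\}\leq\nu\}$. We use four known results.

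**(F1)** [2, Theorems 1, 2, and 5] Under the finite output-entropy condition, $Q$ equals the regularized energy-constrained coherent information. In particular, $Q\geq I_c(\rho,\mathcal N)$ whenever $\operatorname{Tr}\{G\rho\}\leq\nu$.

**(F2)** [2, proof of Theorem 3] The private capacity is at most the supremum of $\frac1n[I(M;B^n)-I(M;E^n)]$ over $n$ and over finite ensembles $\{p_m,\rho^m_{A^n}\}$ of average total energy at most $n\nu$.

**(F3)** [17, Section V and Eqs. (49)–(51)], extending [18]. Under the finite output-entropy condition, every isometry $V:\mathcal H_E\to\mathcal H_{E'}\otimes\mathcal H_F$ gives

$$
P_2\leq\sup_{\operatorname{Tr}\{G\rho\}\leq\nu}\tfrac12\left[H(B|E')+H(B|F)\right].
$$

**(F4)** [19] From copies of a finite-dimensional state $\rho_{RB}$, entanglement can be distilled at rate $H(B)-H(RB)$.

### C. Operator-valued conditional entropy

For a finite-dimensional state $\rho_{AX}$, define the following Hermitian operator on $\mathcal H_A$, with logarithms taken on supports:

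$$
\hat H(A|X)\equiv\operatorname{Tr}_X\{\rho_{AX}(\ln\rho_X-\ln\rho_{AX})\}.
$$

Kim [16] proved the operator inequality

$$
\hat H(A|XX')\leq\hat H(A|X)\tag{1}
$$

(see also [20, Corollary 1]). It extends from faithful states to all states by adding $\epsilon I$ and letting $\epsilon\to0$. If $\Psi_{AXY}$ purifies $\rho_{AX}$, then $\ln\rho_{AX}|\Psi\rangle=\ln\rho_Y|\Psi\rangle$. So for every operator $T$ on $\mathcal H_A$,

$$
\operatorname{Tr}\{T\hat H(A|X)\}=\langle\Psi|T\otimes(\ln\rho_X-\ln\rho_Y)|\Psi\rangle.\tag{2}
$$

In particular, $\hat H(A|X)=-\hat H(A|Y)$. Combining this with (1), every state $\rho_{AXX'}$ satisfies

$$
0\leq\tfrac12\left[\hat H(A|X)+\hat H(A|X')\right]\leq-\rho_A\ln\rho_A.\tag{3}
$$

Conditioning on a classical register averages $\hat H$ over its values.

## III. Low-energy coefficients of a channel

Let $|\Omega\rangle\equiv U|0\rangle$, with marginals $\Omega_B$ and $\Omega_E$. Let $\Pi_B$ and $\Pi_E$ project onto their kernels, and write $\bar\Pi\equiv I-\Pi$. The four click patterns define a POVM on the input:

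$$
\begin{aligned}
\Gamma_{00}&\equiv U^\dagger\bar\Pi_B\bar\Pi_EU,&\Gamma_{10}&\equiv U^\dagger\Pi_B\bar\Pi_EU,\\
\Gamma_{01}&\equiv U^\dagger\bar\Pi_B\Pi_EU,&\Gamma_{11}&\equiv U^\dagger\Pi_B\Pi_EU.
\end{aligned}
$$

These operators do not depend on the choice of $U$. Set

$$
Z\equiv\Gamma_{10}-\Gamma_{01}=\mathcal N^\dagger(\Pi_B)-\hat{\mathcal N}^\dagger(\Pi_E).
$$

Then $\|Z\|\leq1$ and $Z|0\rangle=\Gamma_{10}|0\rangle=0$.

**Definition 1 (Low-energy coefficients).** The coefficients $\lambda(\mathcal N)$ and $\lambda_2(\mathcal N)$ are the least non-negative numbers such that

$$
Z\leq\lambda G,\qquad\Gamma_{10}\leq\lambda_2G.
$$

When positive, they are the largest eigenvalues of the compact operators $G^{-1/2}ZG^{-1/2}$ and $G^{-1/2}\Gamma_{10}G^{-1/2}$ on $|0\rangle^\perp$. The suprema in the introduction are then attained by excited vectors.

The following condition is needed only for the $O(\nu)$ remainder and its consequences.

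**Condition 1 (Regularity).** A channel is *regular* if, for some isometric extension, there are faithful states $\omega_B,\omega_E$ and a constant $\kappa$ with the following properties:

1. The state $\omega_B$ commutes with $\Pi_B$, and $\omega_B\bar\Pi_B$ is a multiple of $\Omega_B$. The same holds for $E$.
2. The operator $K\equiv-\ln(\omega_B\otimes\omega_E)\geq0$ satisfies $U^\dagger KU\leq\kappa(I+G)$ as a quadratic form.

The first property implies $\omega_B\bar\Pi_B\leq\Omega_B$. The second implies the finite output-entropy condition for $\mathcal N$ and $\hat{\mathcal N}$ at every energy.

**Lemma 1.** *A channel is regular in each of the following cases:*

*(a) $B$ or $E$ is finite-dimensional;*

*(b) $\Omega_B$ has finite rank, and the finite output-entropy condition holds at some $\nu_0>0$;*

*(c) the channel is a bosonic Gaussian channel on finitely many modes, and $G$ is a positively weighted sum of the photon-number operators.*

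**Proof.** In cases (a) and (b), $\Omega$ has finite Schmidt rank, and there is a constant $c$ such that all pure inputs satisfy

$$
H(\mathcal N(\psi))=H(\hat{\mathcal N}(\psi))\leq c\,(1+\langle\psi|G|\psi\rangle).
$$

In case (b), this follows by mixing $\psi$ with the vacuum to lower its energy to $\nu_0$ and using concavity of entropy.

Choose $\omega_B\propto\Omega_B+\Pi_B[\mathcal N(\theta)+\vartheta]\Pi_B$, where $\vartheta$ is any faithful state. The pinching inequality and the finite rank of $\Omega_B$ give $\mathcal N(\theta)\leq c'\omega_B$ for some $c'$. By monotonicity of relative entropy,

$$
-\operatorname{Tr}\{\mathcal N(\psi)\ln\omega_B\}\leq H(\mathcal N(\psi))+D(\psi\Vert\theta)+\ln c'.
$$

Here $D(\psi\Vert\theta)=\langle\psi|G|\psi\rangle+\ln z$. The same argument applies to $E$.

In case (c), take a Gaussian isometric extension. Up to a Gaussian unitary, $\Omega_B$ is a product of thermal states and vacua. Obtain $\omega_B$ by replacing each vacuum factor with a thermal state of positive temperature, and do the same for $E$. Then $K$ is a quadratic polynomial in the output quadratures, and the second property follows. ∎

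The next lemma reduces statements about the leading order to regular channels.

**Lemma 2.** *For every channel $\mathcal N$, there are channels $\mathcal N_k^-$ with finite-dimensional output and $\mathcal N_k^+$ with finite-dimensional environment such that $\mathcal N_k^-$ is a post-processing of $\mathcal N$, $\mathcal N$ is a post-processing of $\mathcal N_k^+$, and*

$$
\lambda(\mathcal N_k^\pm)\to\lambda(\mathcal N),\qquad\lambda_2(\mathcal N_k^\pm)\to\lambda_2(\mathcal N).
$$

**Proof.** Extend the Schmidt vectors of $\Omega$ to orthonormal bases of $\mathcal H_B$ and $\mathcal H_E$. Let $R_k$ project onto the first $k$ basis vectors of $\mathcal H_E$. With $|\bot\rangle$ an additional orthogonal flag, define

$$
V_k|e\rangle\equiv R_k|e\rangle_{E_k}|\bot\rangle_F+|\bot\rangle_{E_k}(I-R_k)|e\rangle_F.
$$

Let $\mathcal N_k^+$ have isometry $V_kU$, output $BF$, and environment $E_k$. Denote its click projections by $\Pi_B^k$ and $\Pi_E^k$.

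Fix a product basis vector $|b\rangle|e\rangle$. For large $k$, the range of $R_k$ contains $e$, and it contains the Schmidt partner of $b$ if there is one. On this vector we then have $\Pi_B^kV_k=V_k\Pi_B$ and $\Pi_E^kV_k=V_k\Pi_E$. By density, the operators $\Gamma_{xy}$ of $\mathcal N_k^+$ converge strongly to those of $\mathcal N$. After multiplication on both sides by the compact operator $G^{-1/2}$, they converge in norm. Hence both coefficients converge.

Exchanging the roles of $B$ and $E$ gives $\mathcal N_k^-$. ∎

We also need to replace $G$ with a bounded operator without changing $\lambda$.

**Lemma 3.** *There is a bounded operator $\tilde G\geq0$ such that $Z\leq\tilde G\leq\lambda G$.*

**Proof.** If $\lambda=0$, take $\tilde G=0$. Otherwise, work on $|0\rangle^\perp$ and set

$$
T\equiv\lambda G-Z\geq0,\qquad t_0\equiv1+(\lambda\gamma)^{-1},\qquad\tilde G\equiv Z+\min\{T,t_0\}.
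$$

Only positivity of $\tilde G$ needs proof. Split $v=v_1+v_2$ according to the spectral subspaces $T\leq t_0$ and $T>t_0$. Then

$$
\begin{aligned}
\langle v|\tilde G|v\rangle&=\lambda\langle v_1|G|v_1\rangle+\langle v_2|(Z+t_0)|v_2\rangle+2\operatorname{Re}\langle v_1|Z|v_2\rangle\\
&\geq\lambda\gamma\|v_1\|^2+(\lambda\gamma)^{-1}\|v_2\|^2-2\|v_1\|\|v_2\|\geq0.
\end{aligned}
$$

Extend $\tilde G$ by zero on $|0\rangle$. ∎

## IV. Entropy differences near the vacuum

All spaces in this section are finite-dimensional. For an unnormalized vector $\xi\in\mathcal H_L\otimes\mathcal H_R$, let $\xi_L$ and $\xi_R$ be the marginals of $|\xi\rangle\langle\xi|$, and let $S(\xi)\equiv-\operatorname{Tr}\{\xi_L\ln\xi_L\}$. The remainder after a first-order expansion of $S$ is

$$
\mathcal R(\xi,\zeta)\equiv S(\xi+\zeta)-S(\xi)+2\operatorname{Re}\langle\zeta|(\ln\xi_L+I)|\xi\rangle.
$$

The following proposition, proved in the appendix, estimates this remainder with no dependence on dimensions or on small Schmidt coefficients.

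**Proposition 1.** *There is a universal constant $c_1$ such that the following holds for positive definite operators $a$ on $\mathcal H_L$ and $b$ on $\mathcal H_R$.*

*(i) If $a\geq\xi_L+\zeta_L$ and $b\geq\xi_R+\zeta_R$, then*

$$
\mathcal R(\xi,\zeta)\geq-\langle\zeta|\ln(a+b)|\zeta\rangle-c_1\|\zeta\|^2.
$$

*(ii) If $a\leq\xi_L+\alpha$ and $b\leq\xi_R+\beta$, with $\alpha,\beta\geq0$, then*

$$
\mathcal R(\xi,\zeta)\leq-\langle\zeta|\ln(a+b)|\zeta\rangle+c_1\left(\|\zeta\|^2+\operatorname{Tr}\{\alpha\}+\operatorname{Tr}\{\beta\}\right).
$$

*Here $a+b$ means $a\otimes I+I\otimes b$.*

We also use a weighted form of the pinching inequality. If $\tau_{BX}\geq0$, and $\omega_B$ is positive definite with trace at most one, then

$$
\tau_{BX}\leq\omega_B^{-1}\otimes\tau_X.\tag{4}
$$

To see this, expand $v=\sum_j|j\rangle|v_j\rangle$ in an eigenbasis of $\omega_B$. The triangle and Cauchy–Schwarz inequalities give

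$$
\|\tau_{BX}^{1/2}v\|\leq\sum_j\langle v_j|\tau_X|v_j\rangle^{1/2}\leq\Big(\sum_j\omega_j^{-1}\langle v_j|\tau_X|v_j\rangle\Big)^{1/2}.
$$

The main result of this section is the following expansion.

**Proposition 2.** *Let $\omega_B$, $\omega_E$, and $\theta_A$ be positive definite with trace at most one. Suppose that $\omega_B$ commutes with $\Pi_B$ and $\omega_B\bar\Pi_B\leq\Omega_B$, and likewise for $E$. Set $K\equiv-\ln(\omega_B\otimes\omega_E)$. For a state $\rho_{AX}$, let $\tau_A$ be the compression of $\rho_A$ to $|0\rangle^\perp$. Then, with $c_2\equiv6c_1+2$,*

$$
\left|H(BX)-H(EX)-\operatorname{Tr}\{Z\hat H(A|X)\}\right|\leq\operatorname{Tr}\left\{\tau_A\left(2U^\dagger KU-2\ln\theta_A+c_2I\right)\right\}.
$$

**Proof.** Purify $\rho_{AX}$ as

$$
|\Psi\rangle_{AXY}=|0\rangle_A|\Psi_0\rangle_{XY}+|\Psi_1\rangle_{AXY},
$$

where $\langle0|_A|\Psi_1\rangle=0$. Set $\sigma\equiv|\Psi_0\rangle\langle\Psi_0|$, $\tau\equiv|\Psi_1\rangle\langle\Psi_1|$, and $p\equiv\operatorname{Tr}\{\tau\}$. Then $\rho_X=\sigma_X+\tau_X$ and $\rho_Y=\sigma_Y+\tau_Y$. The output vector is $\xi+\zeta$, where

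$$
\xi\equiv\Omega\otimes\Psi_0,\qquad\zeta\equiv U\Psi_1.
$$

Consider the two cuts $BX|EY$ and $EX|BY$. The value $S(\xi)$ is the same for both. So is the first-order term, because $\ln\Omega_B|\Omega\rangle=\ln\Omega_E|\Omega\rangle$. Writing $\mathcal R_B$ and $\mathcal R_E$ for the two remainders, we therefore have

$$
H(BX)-H(EX)=\mathcal R_B-\mathcal R_E.\tag{5}
$$

Fix $\epsilon>0$. Set $r_X\equiv\rho_X+\epsilon I$ and $t_X\equiv\tau_X+\epsilon I$, and define $r_Y,t_Y$ in the same way. Terms written $O(\epsilon)$ may depend on the dimensions, and they disappear at the end of the proof. Define

$$
a\equiv\bar\Pi_B\otimes r_X+\Pi_B\otimes t_X=\bar\Pi_B\otimes\sigma_X+I_B\otimes t_X,
$$

and define $b$ on $EY$ analogously. By (4) and the hypothesis on $\omega_B$,

$$
\omega_B^{-1}a\geq\xi_{BX}+\zeta_{BX},\qquad\omega_Ba\leq\xi_{BX}+\omega_B\otimes t_X.
$$

The corresponding inequalities hold for $b$. The operators $a$, $b$, $\omega_B$, and $\omega_E$ commute with each other, so that

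$$
\omega_B^{-1}a+\omega_E^{-1}b\leq e^K(a+b),\qquad\omega_Ba+\omega_Eb\geq e^{-K}(a+b).
$$

Apply Proposition 1(i) to the pair $(\omega_B^{-1}a,\omega_E^{-1}b)$ and Proposition 1(ii) to the pair $(\omega_Ba,\omega_Eb)$. This gives

$$
\left|\mathcal R_B+\langle\zeta|\ln(a+b)|\zeta\rangle\right|\leq\langle\zeta|K|\zeta\rangle+3c_1p+O(\epsilon).\tag{6}
$$

Decomposing according to the click patterns, $\langle\zeta|\ln(a+b)|\zeta\rangle$ is the expectation in $\Psi_1$ of

$$
\Gamma_{00}\otimes\ln(r_X+r_Y)+\Gamma_{10}\otimes\ln(t_X+r_Y)+\Gamma_{01}\otimes\ln(r_X+t_Y)+\Gamma_{11}\otimes\ln(t_X+t_Y).
$$

The same estimate holds for $\mathcal R_E$, with $\Gamma_{10}$ and $\Gamma_{01}$ exchanged. The first and last terms thus cancel in (5). Up to twice the error in (6), $H(BX)-H(EX)$ equals

$$
\langle\Psi_1|Z\otimes\left[\ln(r_X+t_Y)-\ln(t_X+r_Y)\right]|\Psi_1\rangle.\tag{7}
$$

It remains to remove $t_X$ and $t_Y$ from (7). For $u\geq0$ and $0<w\leq1$, we have $\ln(1+u)\leq-\ln w+wu$. Hence

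$$
0\leq\ln(r_X+t_Y)-\ln r_X\leq-\ln\theta_A+\theta_A\otimes r_X^{-1}\otimes t_Y.
$$

Since $\tau_Y\Psi_1=\tau_{AX}\Psi_1$, the expectation of the last term in $\Psi_1$ is at most

$$
\operatorname{Tr}\{\tau_{AX}^2(\theta_A\otimes r_X^{-1})\}+\epsilon\operatorname{Tr}\{\tau_Xr_X^{-1}\}\leq p+\epsilon\dim\mathcal H_X.
$$

Here we used $\tau_{AX}\leq\theta_A^{-1}\otimes r_X$, which follows from (4) and implies $\tau_{AX}^{1/2}(\theta_A\otimes r_X^{-1})\tau_{AX}^{1/2}\leq I$.

Because $\|Z\|\leq1$, replacing $\ln(r_X+t_Y)$ with $\ln r_X$ changes (7) by at most $-\operatorname{Tr}\{\tau_A\ln\theta_A\}+p+O(\epsilon)$. The same bound applies to replacing $\ln(t_X+r_Y)$ with $\ln r_Y$. Finally, $Z|0\rangle=0$ allows us to replace $\Psi_1$ with $\Psi$. Letting $\epsilon\to0$ and applying (2) completes the proof. ∎

## V. Converse for private communication at low energy

We now bound the private information at every block length. The telescoping identity used below is standard (see [21, 22]). We apply it in both orders. The two resulting side systems are disjoint, which makes (3) available.

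**Proposition 3.** *Let $\mathcal N$ be regular. There is a constant $C$, depending only on $\mathcal N$ and $G$, such that for all $n$, all $\nu>0$, and all finite ensembles of average total energy at most $n\nu$,*

$$
I(M;B^n)-I(M;E^n)\leq n\nu\left[\lambda\ln_+(1/\nu)+C\right].
$$

**Proof.** We first reduce to finite dimensions. For a fixed finite register $M$, both mutual informations are continuous in trace norm [23]. Let $A_d$ be the span of the $d$ lowest eigenvectors of $G$. Apply to each input the channel that projects onto $A_d$ and prepares $|0\rangle$ if the projection fails. This does not increase the energy, and the resulting states converge to the original ones as $d\to\infty$. We may thus assume that the inputs are supported on $A_d^{\otimes n}$.

Let $R_k^B$ project onto the first $k$ Schmidt vectors of $\Omega$ together with the first $k$ eigenvectors of $\omega_B$ in $\ker\Omega_B$, taking all of them if there are fewer. Define $R_k^E$ in the same way. For large $k$, Gram–Schmidt orthonormalization starting from $|0\rangle$ gives isometries

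$$
U_k=(R_k^B\otimes R_k^E)US_k
$$

on $A_d$, where $S_k\to I$ and $S_k|0\rangle\propto|0\rangle$.

The vector $U_k|0\rangle$ is a normalized Schmidt truncation of $\Omega$. Its click projections are the restrictions of $\Pi_B$ and $\Pi_E$. The restrictions of $\omega_B$, $\omega_E$, and $\theta$ therefore satisfy the hypotheses of Proposition 2. The operator $Z_k$ associated with $U_k$ converges to the compression of $Z$ to $A_d$. Since $K\geq0$ commutes with $R_k^B\otimes R_k^E$, for large $k$ we have

$$
U_k^\dagger KU_k\leq\kappa S_k^\dagger(I+G)S_k\leq2\kappa(I+G).
$$

Also, $\operatorname{Tr}\{G\tau_A\}=\operatorname{Tr}\{G\rho_A\}$ and $\operatorname{Tr}\{\tau_A\}\leq\operatorname{Tr}\{G\rho_A\}/\gamma$. The error in Proposition 2 is thus at most $C_1\operatorname{Tr}\{G\rho_A\}$, where

$$
C_1\equiv4\kappa+2+(4\kappa+2\ln z+c_2)/\gamma.
$$

This constant is independent of $d$ and $k$. We work with $U_k$ and let $k\to\infty$ at the end.

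Define

$$
X_i\equiv B_1\cdots B_{i-1}E_{i+1}\cdots E_n,\qquad X_i'\equiv E_1\cdots E_{i-1}B_{i+1}\cdots B_n.
$$

For every input $\rho$ on $A^n$,

$$
\begin{aligned}
H(B^n)-H(E^n)&=\sum_i\left[H(B_iX_i)-H(E_iX_i)\right]\\
&=\sum_i\left[H(B_iX_i')-H(E_iX_i')\right].
\end{aligned}\tag{8}
$$

Apply $U_k$ to every input except $A_i$, and in the resulting state set

$$
F_i(\rho)\equiv\tfrac12\left[\hat H(A_i|X_i)+\hat H(A_i|X_i')\right].
$$

Averaging the two lines of (8) and applying Proposition 2 gives

$$
\Big|H(B^n)-H(E^n)-\sum_i\operatorname{Tr}\{Z_kF_i(\rho)\}\Big|\leq C_1\sum_i\operatorname{Tr}\{G\rho_{A_i}\}.
$$

Apply this estimate to the average state $\bar\rho=\sum_mp_m\rho^m$ and to each $\rho^m$. We obtain

$$
I(M;B^n)-I(M;E^n)\leq\sum_i\operatorname{Tr}\{Z_kJ_i\}+2C_1n\nu,\tag{9}
$$

where $J_i\equiv F_i(\bar\rho)-\sum_mp_mF_i(\rho^m)$. With $\bar\rho_i$ the marginal of $\bar\rho$ on $A_i$, these operators satisfy

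$$
0\leq J_i\leq-\bar\rho_i\ln\bar\rho_i.
$$

The first inequality follows from (1), by conditioning further on $M$. The second follows from the upper bound in (3) for $\bar\rho$ and the lower bound in (3) for each $\rho^m$.

Lemma 3 now gives

$$
\operatorname{Tr}\{ZJ_i\}\leq\operatorname{Tr}\{\tilde GJ_i\}\leq\operatorname{Tr}\{\tilde G(-\bar\rho_i\ln\bar\rho_i)\}.\tag{10}
$$

Since $\operatorname{Tr}\{J_i\}\leq\ln d$, the difference between $\operatorname{Tr}\{Z_kJ_i\}$ and $\operatorname{Tr}\{ZJ_i\}$ vanishes as $k\to\infty$.

To bound the right side of (10), let $r_j$ and $v_j$ be the eigenvalues and eigenvectors of $\bar\rho_i$, and let $g_j\equiv\langle v_j|G|v_j\rangle$. We have

$$
-r_j\ln r_j\leq r_j\ln_+(1/\nu)+r_j\ln_+(\nu/r_j),\qquad r_j\ln_+(\nu/r_j)\leq r_jg_j+\nu e^{-g_j}.
$$

The second inequality follows from $\ln x\leq x$. By convexity, $\sum_je^{-g_j}\leq z$. So the right side of (10) is at most

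$$
\lambda\operatorname{Tr}\{G\bar\rho_i\}\ln_+(1/\nu)+\|\tilde G\|\left(\operatorname{Tr}\{G\bar\rho_i\}+\nu z\right).
$$

Summing over $i$ and inserting the result into (9) proves the claim with $C=2C_1+(1+z)\|\tilde G\|$. ∎

**Remark 1.** The same bound holds if the sender may also use, at no energy cost, a finite-dimensional symmetric side channel $A'\to B'E'$ [24]. By symmetry,

$$
H(B^nB')-H(E^nE')=H(B^nB')-H(E^nB')=H(B^nE')-H(E^nE').
$$

It then suffices to adjoin $B'$ to every $X_i$ and $E'$ to every $X_i'$. Together with Theorem 1, this shows that superactivation by symmetric channels [5] gains at most $O(\nu)$ for a regular channel.

## VI. Quantum and private capacities at low energy

We can now prove our first main result.

**Theorem 1.** *Let $\mathcal N$ be any quantum channel, and let $G$ be a Gibbs observable with one-dimensional kernel. Then*

$$
\lim_{\nu\downarrow0}\frac{Q(\mathcal N,G,\nu)}{\nu\ln(1/\nu)}=\lim_{\nu\downarrow0}\frac{P(\mathcal N,G,\nu)}{\nu\ln(1/\nu)}=\lambda(\mathcal N).
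$$

*If $\mathcal N$ is regular, then both capacities equal $\lambda(\mathcal N)\,\nu\ln(1/\nu)+O(\nu)$ as $\nu\downarrow0$.*

**Proof.** Suppose first that $\mathcal N$ is regular. Proposition 3 and (F2) give the upper bound on $P$. It remains to bound $Q$ from below when $\lambda>0$, for which we use the inputs of [6, 7].

For a state $\sigma_E$ and $0<t\leq1/2$, we have

$$
\begin{aligned}
H((1-t)\Omega_E+t\sigma_E)\leq{}&(1-t)H(\Omega_E)+t\operatorname{Tr}\{\Pi_E\sigma_E\}\ln(1/t)\\
&-t\operatorname{Tr}\{\sigma_E\ln\omega_E\}+2t.
\end{aligned}\tag{11}
$$

Indeed, the entropy is at most the cross entropy with respect to $(1-t)\Omega_E+t\omega_E$. On the support of $\Omega_E$, this state is at least $(1-t)\Omega_E\geq(1-t)\omega_E\bar\Pi_E$. On the kernel, it equals $t\omega_E$. Using $-\ln(1-t)\leq2t$ gives (11).

Let $\psi$ be an excited vector attaining $\lambda$. Set

$$
t\equiv\nu/\langle\psi|G|\psi\rangle,\qquad\rho\equiv(1-t)|0\rangle\langle0|+t|\psi\rangle\langle\psi|,\qquad q\equiv\operatorname{Tr}\{\Pi_B\mathcal N(\psi)\}.
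$$

Apply the Holevo bound to the measurement $\{\Pi_B,\bar\Pi_B\}$. With $h_2$ the binary entropy, it gives

$$
H(\mathcal N(\rho))-(1-t)H(\Omega_B)\geq h_2(tq)-th_2(q)\geq tq\ln(1/t)-t\ln2.
$$

Subtract (11) with $\sigma_E=\hat{\mathcal N}(\psi)$, and use $H(\Omega_B)=H(\Omega_E)<\infty$. We find that

$$
I_c(\rho,\mathcal N)\geq t\langle\psi|Z|\psi\rangle\ln(1/t)-O(t)=\lambda\nu\ln(1/\nu)-O(\nu).
$$

By (F1), this rate is achievable. This proves the theorem for regular channels.

For an arbitrary channel, Lemma 2 gives

$$
Q(\mathcal N_k^-,G,\nu)\leq Q(\mathcal N,G,\nu)\leq P(\mathcal N,G,\nu)\leq P(\mathcal N_k^+,G,\nu).
$$

The channels $\mathcal N_k^\pm$ are regular by Lemma 1(a). Divide by $\nu\ln(1/\nu)$, let $\nu\to0$, and then let $k\to\infty$. ∎

The capacities per unit energy are $\sup_{\nu>0}Q/\nu$ and $\sup_{\nu>0}P/\nu$ [8]. Theorem 1 and Proposition 3 immediately give the following criterion.

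**Corollary 1.** *For a regular channel, the quantum and private capacities per unit energy are both finite if*

$$
\mathcal N^\dagger(\Pi_B)\leq\hat{\mathcal N}^\dagger(\Pi_E),
$$

*and they are both infinite otherwise.*

The next proposition shows that the full difficulty of the capacity problem returns at order $\nu$.

**Proposition 4.** *For every finite-dimensional channel $\mathcal M$, there are a finite-dimensional channel $\mathcal N$ and an observable $G$ as in Theorem 1, with $\lambda(\mathcal N)=0$, such that for $0<\nu\leq1$,*

$$
Q(\mathcal N,G,\nu)=\nu\,Q(\mathcal M),\qquad P(\mathcal N,G,\nu)=\nu\,P(\mathcal M).
$$

*Here $Q(\mathcal M)$ and $P(\mathcal M)$ are the unconstrained capacities.*

**Proof.** Add an input vector $|0\rangle$ to an isometric extension of $\mathcal M$, and map it to new orthogonal flags $|\bot\rangle_B|\bot\rangle_E$. Take $G=I-|0\rangle\langle0|$. Then $Z=0$. Time sharing with the vacuum achieves the stated rates.

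Conversely, both outputs of $n$ uses reveal the set $\mathsf S$ of positions with non-vacuum input. The contribution of $\mathsf S$ cancels in the coherent information and in the private information. Conditioned on $\mathsf S$, these are at most $|\mathsf S|Q(\mathcal M)$ and $|\mathsf S|P(\mathcal M)$, respectively. Since $\mathbb E|\mathsf S|\leq n\nu$, the claim follows from (F1) and (F2). ∎

In particular, the channels of [4] give examples in which $Q$ vanishes at every energy while $P$ is of order $\nu$. Thus Theorem 1 implies $P/Q\to1$ when $\lambda>0$, but this can fail when $\lambda=0$.

## VII. Two-way assisted capacities at low energy

Classical feedback lets the parties discard blocks in which only the environment clicked. This removes the penalty $\Gamma_{01}$. We show that no adaptive protocol gains more at leading order.

**Theorem 2.** *Let $\mathcal N$ be any quantum channel, and let $G$ be a Gibbs observable with one-dimensional kernel. Then*

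$$
\lim_{\nu\downarrow0}\frac{Q_2(\mathcal N,G,\nu)}{\nu\ln(1/\nu)}=\lim_{\nu\downarrow0}\frac{P_2(\mathcal N,G,\nu)}{\nu\ln(1/\nu)}=\lambda_2(\mathcal N).
$$

**Proof.** For an excited vector $\psi$, write $p_{xy}\equiv\langle\psi|\Gamma_{xy}|\psi\rangle$.

*Achievability.* By Lemma 2, we may assume that $B$ is finite-dimensional, so that $\mathcal N$ is regular. We use a coherent form of pulse-position modulation (compare [1, 8]). Fix an excited vector $\psi$ with $p_{10}>0$, and set

$$
q\equiv p_{10}+p_{11},\qquad\ell\equiv\lceil\langle\psi|G|\psi\rangle/\nu\rceil.
$$

For small $\nu$ we have $\ell\geq2$. The sender prepares

$$
\frac1{\sqrt\ell}\sum_{i=1}^\ell|i\rangle_R|\psi\rangle_{A_i}\bigotimes_{j\neq i}|0\rangle_{A_j},
$$

which has total energy at most $\ell\nu$. The receiver measures $\{\bar\Pi_B^{\otimes\ell},I-\bar\Pi_B^{\otimes\ell}\}$ and announces the outcome. The second outcome occurs with probability $q$ and leaves the state

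$$
\frac1{\sqrt\ell}\sum_{i=1}^\ell|i\rangle_R|\phi\rangle_{B_iE_i}\bigotimes_{j\neq i}|\Omega\rangle_{B_jE_j},\qquad\phi\equiv q^{-1/2}\Pi_BU\psi.
$$

The receiver's marginal is a uniform mixture of $\ell$ orthogonal states. Hence

$$
H(B^\ell)\geq\ln\ell+(\ell-1)H(\Omega_B).
$$

Each $E_i$ is in the state $(1-1/\ell)\Omega_E+\phi_E/\ell$, where $\phi_E\leq\hat{\mathcal N}(\psi)/q$ and $\operatorname{Tr}\{\Pi_E\phi_E\}=p_{11}/q$. Subadditivity and (11) give

$$
H(RB^\ell)=H(E^\ell)\leq(\ell-1)H(\Omega_E)+(p_{11}/q)\ln\ell+O(1).
$$

By (F4), repeating this procedure achieves the rate $[p_{10}\ln\ell-O(1)]/\ell$ per channel use. Letting $\nu\to0$ and optimizing over $\psi$ gives the lower bound $\lambda_2$.

*Converse.* By Lemma 2, we may assume that $E$ is finite-dimensional. Let $E_0$ be the support of $\Omega_E$, and let $\mu>0$ be the smallest eigenvalue of $\Omega_E$ on $E_0$. Take $E'\simeq E$ and

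$$
\mathcal H_F\equiv\mathbb C|c\rangle\oplus\mathbb C|\bot\rangle\oplus(\mathcal H_{F_1}\otimes\mathcal H_{F_2}),\qquad F_1\simeq F_2\simeq E_0.
$$

Let $\Phi$ be maximally entangled on $E_0\otimes E_0$. For $0<\delta<1$, define an isometry by

$$
V|e\rangle\equiv\begin{cases}|e\rangle_{E'}|c\rangle_F,&e\perp E_0,\\[2pt]\sqrt{1-\delta}\,|e\rangle_{E'}|\bot\rangle_F+\sqrt\delta\,|\Phi\rangle_{E'F_1}|e\rangle_{F_2},&e\in E_0.\end{cases}
$$

Thus $V$ announces a click of the environment to both $E'$ and $F$, and it weakly depolarizes $E_0$.

The isometry $VU$ defines two regular channels: $\mathcal N_1$ with output $BE'$ and environment $F$, and $\mathcal N_2$ with output $BF$ and environment $E'$. Observe that

$$
H(B|E')+H(B|F)=I_c(\rho,\mathcal N_1)+I_c(\rho,\mathcal N_2).
$$

So (F3), (F1), and Theorem 1 imply

$$
\limsup_{\nu\downarrow0}\frac{P_2(\mathcal N,G,\nu)}{\nu\ln(1/\nu)}\leq\frac{\lambda(\mathcal N_1)+\lambda(\mathcal N_2)}2.\tag{12}
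$$

We now estimate the click probabilities of these channels for an excited vector $\psi$. For both channels, the environment clicks with probability at least $p_{01}+p_{11}$.

The vacuum output of $\mathcal N_1$ is

$$
(1-\delta)|\Omega\rangle\langle\Omega|+\delta\,\Omega_B\otimes\bar\Pi_{E'}/\dim E_0,
$$

where $\bar\Pi_{E'}$ projects onto the copy of $E_0$. Its support projection is $\bar\Pi_B\bar\Pi_{E'}$. Since $V^\dagger\bar\Pi_{E'}V=\bar\Pi_E$, the receiver of $\mathcal N_1$ clicks with probability $1-p_{00}$.

For $\mathcal N_2$, write $\bar\Pi_B\bar\Pi_EU\psi=T_E\Omega$, where $T$ acts on $E_0$ and $\|T\|\leq\mu^{-1/2}$. The receiver's click projection annihilates $T_{E'}V\Omega$. Its click probability is therefore at most the squared norm of

$$
VU\psi-T_{E'}V\Omega=V(I-\bar\Pi_B\bar\Pi_E)U\psi+(VT_E-T_{E'}V)\Omega.
$$

The first term has squared norm $1-p_{00}$ and is annihilated by $\bar\Pi_B\bar\Pi_{E'}$. The second lies in the range of this projection and has norm at most $2\sqrt{\delta/\mu}$. The click probability is thus at most $1-p_{00}+4\delta/\mu$.

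For both channels, the difference of click probabilities is consequently at most $p_{10}+4\delta/\mu$. Hence

$$
\lambda(\mathcal N_j)\leq\lambda_2(\mathcal N)+\frac{4\delta}{\mu\gamma},\qquad j=1,2.
$$

Inserting this into (12) and letting $\delta\to0$ completes the proof. ∎

## VIII. Application to bosonic channels

Let $G=\hat n$ be the photon-number operator of one mode. Consider the fading channel $\mathcal F$ that maps a coherent state $|\alpha\rangle$ to $|t\alpha\rangle$, where $t$ is a complex random variable with $|t|\leq1$. The values of $t$ are independent across channel uses and unknown to the sender and receiver.

**Corollary 2.** *The channel $\mathcal F$ is regular, and*

$$
\lambda(\mathcal F)=\max\left\{0,\ \sup_{n\geq1}\frac{|\mathbb E\,t^n|^2-\mathbb E(1-|t|^2)^n}{n}\right\},\qquad\lambda_2(\mathcal F)=\sup_{n\geq1}\frac{|\mathbb E\,t^n|^2}{n}.
$$

**Proof.** The vacuum output is pure, and the mean photon number does not increase. So Lemma 1(b) applies. Take the environment to consist of a bosonic mode and the space of square-integrable functions of $t$, with

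$$
U|n\rangle=\sum_{k=0}^n\binom nk^{1/2}|k\rangle_B\otimes|n-k\rangle\otimes\big|t^k(1-|t|^2)^{(n-k)/2}\big\rangle.
$$

Then $\Omega$ is the product of two vacua and the constant function. The operators $\Gamma_{10}$ and $\Gamma_{01}$ are diagonal in the number basis. For $n\geq1$, their eigenvalues are $|\mathbb E\,t^n|^2$ and $\mathbb E(1-|t|^2)^n$, respectively. ∎

### A. Special case: the loss-dephasing channel

Let $t=\sqrt\eta\,e^{i\varphi}$, where $\varphi$ is Gaussian with variance $\sigma^2$. The capacities of this channel were raised as an open question in [25] and studied in [26]. Here $|\mathbb E\,t^n|^2\leq(\eta e^{-\sigma^2})^n$, with equality at $n=1$. Since $u^n-v^n\leq n(u-v)$ for $0\leq v\leq u\leq1$, single photons are optimal in both formulas. We conclude that

$$
\begin{aligned}
Q,\ P&=\max\{0,\ \eta(1+e^{-\sigma^2})-1\}\,\nu\ln(1/\nu)+O(\nu),\\
Q_2,\ P_2&=\big(\eta e^{-\sigma^2}+o(1)\big)\,\nu\ln(1/\nu).
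\end{aligned}
$$

The quantum and private capacities per photon are therefore infinite exactly when $\eta>1/(1+e^{-\sigma^2})$. At $\sigma=0$ we recover the pure-loss coefficients, in agreement with [2, 11, 12]. At $\eta=1$ the two coefficients coincide, in agreement with [13].

### B. Special case: loss with a random sign

Single photons need not be optimal. If $t=\pm\sqrt\eta$ with equal probabilities, then all odd moments vanish. Applying the same elementary inequality to the even moments gives

$$
\lambda=\max\{0,\ \eta-\tfrac12\},\qquad\lambda_2=\eta^2/2.
$$

When positive, both coefficients are attained by photon pairs.

## IX. Conclusion

For any channel and any Gibbs observable with a unique zero-energy state, the quantum and private capacities have the same single-letter coefficient at order $\nu\ln(1/\nu)$. The two-way assisted quantum and secret-key capacities also share a single-letter coefficient. For regular channels, regularization and the advantage of private over quantum communication can contribute only at order $\nu$, and Proposition 4 shows that they can appear at that order.

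Uniqueness of the zero-energy state cannot simply be dropped, since $G=0$ in finite dimensions gives the unconstrained capacities. Two questions remain open. We do not know whether the remainder in Theorem 2 is $O(\nu)$ for regular channels; our squashing isometry leaves an arbitrarily small loss in the coefficient. We also do not know the possible sizes of the remainder in Theorem 1 when regularity fails.

## Appendix: Entropy of a perturbed bipartite vector

Here we prove Proposition 1.

**Hermitian formulation.** Identify $\xi$ and $\zeta$ with their coefficient matrices $T_0$ and $T_1$, and set

$$
H_0\equiv\begin{pmatrix}0&T_0\\T_0^\dagger&0\end{pmatrix},\qquad D\equiv\begin{pmatrix}0&T_1\\T_1^\dagger&0\end{pmatrix},\qquad H_1\equiv H_0+D.
$$

Then $H_0^2=\xi_L\oplus\xi_R^T$ and $D^2=\zeta_L\oplus\zeta_R^T$, so that $\operatorname{Tr}\{D^2\}=2\|\zeta\|^2$. With $f(x)\equiv-x^2\ln x^2$, we have

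$$
2\mathcal R(\xi,\zeta)=\operatorname{Tr}\{f(H_1)-f(H_0)-f'(H_0)D\}.
$$

For positive semi-definite matrices $X$ and $Y$, define

$$
\mathcal Q(X,Y)\equiv\int_0^\infty\left[s\operatorname{Tr}\{D(s+X)^{-1}D(s+Y)^{-1}\}-\frac{\operatorname{Tr}\{D^2\}}{s+1}\right]ds.
$$

This quantity is non-increasing in each argument. If $X$ and $Y$ have eigenvalues $u_i$ and $v_j$, and $D_{ij}$ are the matrix elements of $D$ between their eigenbases, then

$$
\mathcal Q(X,Y)=\sum_{i,j}|D_{ij}|^2\Lambda(u_i,v_j),\qquad\Lambda(u,v)\equiv-\frac{u\ln u-v\ln v}{u-v}.
$$

The function $\Lambda$ is extended by limits, and terms with $D_{ij}=0$ are omitted. It follows that

$$
\mathcal Q(X/2,Y/2)=\mathcal Q(X,Y)+\operatorname{Tr}\{D^2\}\ln2.\tag{13}
$$

Since $-\Lambda(u,v)-\ln\max\{u,v\}\in[0,1]$, we have $|\Lambda(u,v)+\ln(u+v)|\leq1$. For $\hat a\equiv a\oplus b^T$, this implies

$$
\left|\tfrac12\mathcal Q(\hat a,\hat a)+\langle\zeta|\ln(a+b)|\zeta\rangle\right|\leq\|\zeta\|^2.\tag{14}
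$$

**The remainder in terms of $\mathcal Q$.** We use the expansion familiar from the proof of Klein's inequality. Let $H_1$ and $H_0$ have eigenvalues $x_i$ and $y_j$, and let $w_{ij}$ be the squared overlaps of their eigenvectors. Then $|D_{ij}|^2=w_{ij}(x_i-y_j)^2$ and

$$
2\mathcal R(\xi,\zeta)=\sum_{i,j}w_{ij}\left[f(x_i)-f(y_j)-f'(y_j)(x_i-y_j)\right].
$$

For $y\neq0$ and $x=ty\neq y$, direct calculation gives

$$
\frac{f(x)-f(y)-f'(y)(x-y)}{(x-y)^2}-\Lambda(x^2,y^2)=\frac2{t-1}\left[1-\frac{t^2\ln t^2}{t^2-1}\right].
$$

The right side extends continuously to all real $t$ and vanishes at infinity. Its absolute value is thus bounded by a universal constant $c_0$. For $y=0\neq x$, the left side is zero. Hence

$$
\left|2\mathcal R(\xi,\zeta)-\mathcal Q(H_1^2,H_0^2)\right|\leq c_0\operatorname{Tr}\{D^2\}.\tag{15}
$$

**Proof of (i).** The hypothesis says that $\hat a\geq H_0^2+D^2$. Therefore $H_1^2\leq2\hat a$ and $H_0^2\leq2\hat a$. Monotonicity and (13) give

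$$
\mathcal Q(H_1^2,H_0^2)\geq\mathcal Q(\hat a,\hat a)-\operatorname{Tr}\{D^2\}\ln2.
$$

Combining this with (14) and (15) proves (i).

**A stability estimate.** We claim that every $\Delta\geq D^2$ satisfies

$$
\mathcal Q(H_1^2,H_0^2)\leq\mathcal Q(H_1^2+\Delta,H_0^2+\Delta)+16\operatorname{Tr}\{\Delta\}.\tag{16}
$$

For $j\in\{0,1\}$, set $r_j\equiv(s+H_j^2)^{-1}$ and $r_j'\equiv(s+H_j^2+\Delta)^{-1}\leq r_j$. The difference of the two integrands is at most

$$
s\operatorname{Tr}\{D(r_1-r_1')Dr_0\}+s\operatorname{Tr}\{D(r_0-r_0')Dr_1\}.\tag{17}
$$

Let $g_j\equiv(H_j-i\sqrt s)^{-1}$, and define

$$
N\equiv g_1\Delta g_1^\dagger,\qquad W\equiv\sqrt s\,g_1Dg_0=\sqrt s\,(g_0-g_1).
$$

Then $r_1-r_1'=g_1^\dagger N(I+N)^{-1}g_1$ and $r_0=g_0g_0^\dagger$. So the first term in (17) equals

$$
\operatorname{Tr}\{N(I+N)^{-1}WW^\dagger\}.
$$

Let $\Delta_k$ be the eigenvalues of $\Delta$ in decreasing order. Since $\|g_j\|\leq s^{-1/2}$, the $k$th largest eigenvalue of $N(I+N)^{-1}$ is at most $\min\{1,\Delta_k/s\}$. The two expressions for $W$, together with $D^2\leq\Delta$, show that the $k$th largest eigenvalue of $WW^\dagger$ is at most $\min\{4,\Delta_k/s\}$.

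By von Neumann's trace inequality, the first term in (17) is at most

$$
4\sum_k\min\{1,\Delta_k/s\}^2.
$$

The integral of this expression over $s>0$ is $8\operatorname{Tr}\{\Delta\}$. The second term in (17) obeys the same bound, with $H_0$ and $H_1$ exchanged. This proves (16).

**Proof of (ii).** Take $\Delta\equiv D^2+(\alpha\oplus\beta^T)$. The hypothesis and the inequality $H_0^2\leq2H_1^2+2D^2$ give

$$
\hat a/2\leq H_1^2+\Delta,\qquad\hat a/2\leq H_0^2+\Delta.
$$

By (16), monotonicity, and (13),

$$
\mathcal Q(H_1^2,H_0^2)\leq\mathcal Q(\hat a,\hat a)+\operatorname{Tr}\{D^2\}\ln2+16\operatorname{Tr}\{\Delta\}.
$$

Combining this with (14) and (15) proves (ii). In both parts we may take $c_1=c_0+18$. ∎
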